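# Tree-wise Distribution Sensitive Hashing: The Optimal Exponent from a Single Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider maximum likelihood classification of a high dimensional query among $N$ classes, where the coordinates of the query and of its true class are i.i.d. pairs from a known discrete distribution. Gholami Davoodi, Baweja and Mohimani determined the best exponent $\lambda$ that decision tree hashes can achieve for this problem, and obtained query time $O(N^\lambda(\log N)^{1-\lambda})$. We give a simpler proof, which looks only at the root of the tree. The collision probabilities obey a linear recursion. Power functions solve this recursion, which gives the upper bound, and Hölder's inequality applied to it gives the lower bound. The proof also dispenses with the original assumption that every branch has likelihood ratio at least one.

## 1 Introduction

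Let $x^1,\dots,x^N$ be classes and $y$ a query, each a string of length $S$. The query and its true class follow a known law $\mathbb P(x,y)=\prod_i p(x_i,y_i)$. The query and any other class follow $\mathbb Q$, the product of the marginals of $\mathbb P$. The goal is to find the true class without evaluating all $N$ likelihoods.

A distribution sensitive hash is a pair of maps $h_X,h_Y$, and likelihoods are evaluated only for classes with $h_X(x)=h_Y(y)$. If this collision has probability $\alpha$ under $\mathbb P$ and $\beta$ under $\mathbb Q$, the exponent of the query time is $\log\alpha/\log\beta$.

Gholami Davoodi, Baweja and Mohimani [1] introduced TreeDSH, the family of hashes computed by decision trees that read one coordinate per level. Their main result [1, Lemmas 2 and 3] is that

$$\inf_{\text{trees}}\frac{\log\alpha}{\log\beta}=\lambda=\frac{\mu-1}{\mu},$$

where $\mu$ is the least solution of $\sum_u p_u^\mu q_u^{1-\mu}=1$ over all ways of splitting a single coordinate. The infimum is approached by trees that repeat one split until the likelihood ratio passes a threshold.

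The proof in [1] works at the leaves. It expands $\alpha$ and $\beta$ as sums over leaves, introduces a potential, and controls the total potential by two inductions that delete deepest leaves. The lower bound also uses a monotonicity argument that assumes $p_u\ge q_u$, and the convexity of a function of two variables, checked through its Hessian.

The proof below uses no leaf sums, potential, monotonicity or Hessian. It rests on the recursion

$$\alpha(G)=\sum_u p_u\,\alpha(G_u),\qquad \beta(G)=\sum_u q_u\,\beta(G_u),$$

where the $G_u$ are the subtrees at the root of $G$. Each bound follows by substituting the claimed inequality into the right-hand side.

Section 2 defines the exponent, and Section 3 recalls how a hash yields a classifier. Section 4 derives the recursion, and Section 5 proves the main theorem. Section 6 deduces the query time. Appendix A gives a short proof of the equivalence theorem [1, Theorem 1], and Appendix B justifies the reuse of coordinates between hashes.

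### 1.1 Related work

The theorem and the threshold tree are due to [1], which contains the only earlier proof known to us. The reduction from search to hashing is that of Indyk and Motwani [2]. Dubiner [3, 4] studied bucketing for known distributions before [1], and bounded the success probability of a bucketing tree by induction, under a constraint on the probability of each leaf [3, Section XI]. ForestDSH [5], the successor of [1], and the filters of Ahle and Knudsen [6] are different schemes. The lower bound here, like that of [1], concerns TreeDSH only.

The techniques are classical, and our contribution is to show that they suffice. Testing a power function in a recursion is the standard treatment of divide-and-conquer recurrences, and the equation for $\mu$ has the form of the Akra–Bazzi equation [7]. Andoni and Beaglehole [8, Theorem 3.1] likewise obtain a power-law success probability for a hash tree from a condition at each node. The loss from overshooting a likelihood threshold is familiar from Wald's sequential test [9]. The induction with Hölder's inequality resembles the tensorization of hypercontractive inequalities [10, Chapter 9]. Appendix A uses the Bhattacharyya bound [11].

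**Notation:** Logarithms are natural and $0^0=1$. Constants in $O(\cdot)$ may depend on $p$ and other fixed parameters, but not on $N$ or $S$.

## 2 Definitions

**Definition 1 (Distributions).** Let $p$ be a distribution on a product $\mathcal A\times\mathcal B$ of finite alphabets. After deleting unused letters, its marginals $p_X,p_Y$ are positive. Put $q(a,b)=p_X(a)p_Y(b)$. The pairs $(x_i,y_i)$ are i.i.d. with law $p$ under $\mathbb P$, and i.i.d. with law $q$ under $\mathbb Q$. We assume $p\ne q$, since otherwise $\alpha=\beta$ for every hash.

**Definition 2 (Splits).** A *split* $\pi$ is a list of cells $I(u)\times J(u)$, where the $I(u)$ are disjoint nonempty subsets of $\mathcal A$ and the $J(u)$ are disjoint nonempty subsets of $\mathcal B$. These sets need not cover the alphabets, and the list may be empty. Define

$$p_u=p(I(u)\times J(u)),\qquad q_u=q(I(u)\times J(u)),\qquad r_u=p_u/q_u,$$

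and, for $m\ge1$,

$$F_\pi(m)=\sum_u p_u^m q_u^{1-m}=\sum_u p_u r_u^{m-1}=\sum_u q_u r_u^m. \tag{1}$$

The split with the single cell $\mathcal A\times\mathcal B$ is called *trivial*. It has $F_\pi\equiv1$.

**Definition 3 (Exponent).** Let $\mu$ be the least $m\ge1$ such that $F_\pi(m)=1$ for some nontrivial split $\pi$. Call a split that attains this minimum *optimal*, and put $\lambda=1-1/\mu<1$.

There are finitely many splits, and each $F_\pi$ is continuous with $F_\pi(1)\le1$. A single cell $\{a\}\times\{b\}$ with $p(a,b)>q(a,b)$ has $F_\pi(m)\to\infty$, so $\mu$ exists. Moreover,

$$F_\pi(\mu)\le1\quad\text{for every split }\pi, \tag{2}$$

since otherwise $\pi$ would be nontrivial and $F_\pi$ would take the value $1$ in $[1,\mu)$.

## 3 Classification by distribution sensitive hashing

Suppose a hash reads at most $n\ge1$ coordinates and returns, in time $O(n)$, a string of length at most $n$. Run $b$ copies of it, called *bands*, on disjoint blocks of coordinates. For each band, store the hash values of the classes in a trie. Given $y$, evaluate the likelihood of every class that collides with $y$ in some band. As in [1], one evaluation costs $O(1)$.

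Fix $\delta\in(0,1)$ and take $b=\lceil\log(1/\delta)/\alpha\rceil$. The true class is missed with probability $(1-\alpha)^b\le\delta$. Each band produces at most $1+N\beta$ candidates in expectation. Therefore

$$\text{expected query time}=O\Big(\frac{n+N\beta}{\alpha}\Big),\qquad \text{index size}=O\Big(\frac{Nn}{\alpha}\Big). \tag{3}$$

The analysis in [1] treats the bands as independent. Disjoint blocks ensure this when $S\ge bn$. Appendix B shows that (3) already holds when $S$ is at least a constant times $n^2$.

## 4 Tree-wise hashing

**Definition 4 (Trees).** A *tree* $G$ is either a leaf, or a split together with a subtree $G_u$ for each cell. Different nodes may use different splits.

To hash $x$ at a leaf, stop. Otherwise, find $u$ with $x_1\in I(u)$, output $u$, and hash $(x_2,x_3,\dots)$ in $G_u$. If there is no such $u$, then $x$ receives no hash value. The query $y$ is hashed in the same way, using the sets $J(u)$. The pair *collides* if both strings reach the same leaf. Let $\alpha(G)$ and $\beta(G)$ be the probabilities of a collision under $\mathbb P$ and $\mathbb Q$.

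Strings are assumed to be at least as long as the tree is deep. We also allow infinite trees acting on infinite strings. A string that never reaches a leaf then receives no value.

A leaf has $\alpha=\beta=1$. In any other tree, a pair collides exactly when $(x_1,y_1)$ lies in some cell $u$ and the remaining coordinates collide in $G_u$. By independence,

$$\alpha(G)=\sum_u p_u\,\alpha(G_u),\qquad \beta(G)=\sum_u q_u\,\beta(G_u). \tag{4}$$

## 5 Optimal decision trees

Fix a nontrivial split $\pi$ and a number $m\ge1$ with $F_\pi(m)=1$. Put

$$r=\max_u r_u,\qquad \theta=\sum_u p_u,\qquad \eta=\sum_u q_u.$$

Some pair of letters lies in no cell, so $\eta<1$. Since $1=F_\pi(m)\le\eta r^m$, we have $r>1$.

**Definition 5 (Threshold trees).** For $s\ge0$, the tree $H(s)$ is a leaf if $s>1$. Otherwise it has the split $\pi$ and the subtrees $H(sr_u)$. Let $H_n(s)$ be $H(s)$ with all nodes at depth $n$ turned into leaves.

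The tree $G(T)=H(e^{-T})$ is the one constructed in [1]: it stops when the product of the ratios along the path exceeds $e^T$.

**Theorem 1** ([1, Lemmas 2 and 3]).

*(a) For all $T\ge0$,*

$$r^{1-m}e^{-(m-1)T}\le\alpha(G(T))\le e^{-(m-1)T},\qquad r^{-m}e^{-mT}\le\beta(G(T))\le e^{-mT}. \tag{5}$$

*Hence $\log\alpha(G(T))/\log\beta(G(T))\to(m-1)/m$ as $T\to\infty$. For an optimal split and $m=\mu$, this limit is $\lambda$.*

*(b) Every tree $G$ satisfies $\alpha(G)\le\beta(G)^\lambda$. Hence $\log\alpha(G)/\log\beta(G)\ge\lambda$ whenever $0<\beta(G)<1$.*

The bounds (5) correct a slip in [1, (63)–(64)]; see Example 1. The theorem follows from two lemmas about finite trees.

**Lemma 1.** *For all $n\ge0$ and $0\le s\le r$,*

$$(s/r)^{m-1}\le\alpha(H_n(s))\le s^{m-1}+\theta^n, \tag{6}$$

$$(s/r)^{m}\le\beta(H_n(s))\le s^{m}+\eta^n. \tag{7}$$

**Lemma 2.** *Every finite tree satisfies $\alpha(G)\le\beta(G)^\lambda$.*

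### 5.1 Proof of Lemma 1

Use induction on $n$. If $n=0$ or $s>1$, the tree is a leaf, so $\alpha=\beta=1$ and the bounds hold. Otherwise the subtrees are $H_{n-1}(sr_u)$, and $sr_u\le r$. Multiply their bounds (6) by $p_u$ and their bounds (7) by $q_u$, and sum over $u$. By (4) this gives the claim, because $F_\pi(m)=1$ implies

$$\sum_u p_u(sr_u)^{m-1}=s^{m-1},\qquad \sum_u q_u(sr_u)^m=s^m. \qquad\square$$

### 5.2 Proof of Lemma 2

The claim is immediate if $\lambda=0$ or if $G$ is a leaf. Otherwise use induction on the depth, with $p_u,q_u,r_u$ now referring to the split at the root of $G$. Since $1/\mu+\lambda=1$,

$$\alpha(G)\le\sum_u q_u r_u\,\beta(G_u)^\lambda\le\Big(\sum_u q_u r_u^\mu\Big)^{1/\mu}\Big(\sum_u q_u\,\beta(G_u)\Big)^{\lambda}\le\beta(G)^\lambda .$$

The first step is (4) with the induction hypothesis. The second is Hölder's inequality with weights $q_u$. The third is (2) and (4). $\square$

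### 5.3 Proof of Theorem 1

It remains to let the depth tend to infinity.

(a) The collision events of $G(T)$ and $H_n(e^{-T})$ can differ only if the first $n$ letter pairs all lie in cells. This has probability $\theta^n$ under $\mathbb P$ and $\eta^n$ under $\mathbb Q$. Letting $n\to\infty$ in Lemma 1 gives the bounds on $\beta$, and also those on $\alpha$ if $\theta<1$.

If $\theta=1$, then $p$ is carried by the cells. So $q_u=p_u^2$, and every $r_u=q_u^{-1/2}$ exceeds $1$. Then $G(T)$ is finite, and (1) forces $m=1$. Now (6) gives $\alpha(G(T))=1$, as required.

(b) In an infinite tree, replace every split at depth $n$ by the empty split, and apply Lemma 2. As $n\to\infty$, the collision events of these finite trees increase to that of $G$. $\square$

**Remark 1.** The condition $p_u\ge q_u$ imposed in [1, Definition 5] was never used.

## 6 Complexity of the classifier

**Corollary 1.** *For every fixed $\delta\in(0,1)$, TreeDSH recalls the true class with probability at least $1-\delta$, with expected query time $O(N^\lambda(\log N)^{1-\lambda})$ and index size $O(N^{1+\lambda}(\log N)^{1-\lambda})$, provided $S$ is large enough.*

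*Proof.* Let $N\ge2$. Use the tree $H_n(s)$ of an optimal split, with

$$s=\Big(\frac{\log N}{N}\Big)^{1/\mu},\qquad n=\Big\lceil\frac{\log N}{\log(1/\eta)}\Big\rceil .$$

The tree need not be stored, because a string is hashed by updating one running product at most $n$ times. Lemma 1 gives

$$\alpha\ge r^{1-\mu}\Big(\frac{\log N}{N}\Big)^{\lambda},\qquad N\beta\le\log N+1 .$$

Substitute these bounds and $n=O(\log N)$ into (3). $\square$

By Appendix B, it is enough that $S$ be at least a suitable constant times $(\log N)^2$.

**Example 1.** Take the data of [1, Example 1]:

$$p=\begin{bmatrix}0.215&0.0025\\0.255&0.5275\end{bmatrix},$$

with the diagonal split and $T=\log1.5$. Here $m\approx1.733$ and $r\approx2.103$. The tree has three leaves, with $\alpha\approx0.607$ and $\beta\approx0.317$. To two decimals, (5) reads $0.43\le\alpha\le0.74$ and $0.14\le\beta\le0.50$.

In [1, (63)–(64)], the quantities $e^{-(m-1)T}\approx0.74$ and $e^{-mT}\approx0.50$ are printed as lower bounds. This example shows that they cannot be, and (5) gives the correct form. The limiting exponent is unaffected.

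## 7 Conclusion

Both halves of the theorem come from the equation $\sum_u q_ur_u^\mu=1$ at a single node. For an optimal split, it says that $s^{\mu-1}$ and $s^\mu$ solve the collision recursion. For an arbitrary split the sum is at most one, so Hölder's inequality passes the bound $\alpha\le\beta^\lambda$ from the subtrees to the root. This also explains the formula for the exponent: $\mu$ and $1/\lambda$ are Hölder conjugates.

## A Equivalence with the likelihood threshold formulation

In [1], $\alpha$ and $\beta$ are first introduced by conditioning a mixture of $\mathbb P$ and $\mathbb Q$ on a large or a small likelihood ratio. Theorem 1 there shows, by the central limit theorem, that these conditional collision probabilities agree in the limit with those under $\mathbb P$ and $\mathbb Q$. The following direct argument also gives a rate, uniformly over all hashes.

Fix $R>0$ and $0<\rho<1$, and put $\mathbb M=\rho\mathbb P+(1-\rho)\mathbb Q$. Let

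$$E=\{(x,y):\mathbb P(x,y)>R\,\mathbb Q(x,y)\},\qquad E'=\{(x,y):\mathbb P(x,y)<R\,\mathbb Q(x,y)\}.$$

Put $\kappa=\sum_{a,b}\sqrt{p(a,b)q(a,b)}$. Since $p\ne q$, the Cauchy–Schwarz inequality gives $\kappa<1$.

**Theorem 2.** *As $S\to\infty$, uniformly over all events $C$, and in particular for $C=\{h_X(x)=h_Y(y)\}$,*

$$\mathbb M(C\mid E)=\mathbb P(C)+O(\kappa^S),\qquad \mathbb M(C\mid E')=\mathbb Q(C)+O(\kappa^S).$$

*Proof.* Pointwise, $\mathbb P\le\sqrt{R\,\mathbb P\mathbb Q}$ outside $E$, and $\mathbb Q\le\sqrt{\mathbb P\mathbb Q/R}$ outside $E'$. Since $\sum_{x,y}\sqrt{\mathbb P\mathbb Q}=\kappa^S$, both $\mathbb P(E)$ and $\mathbb Q(E')$ equal $1-O(\kappa^S)$. The events $E$ and $E'$ are disjoint, so

$$\mathbb M(C\cap E)=\rho\,\mathbb P(C)+O(\kappa^S),\qquad \mathbb M(C\cap E')=(1-\rho)\,\mathbb Q(C)+O(\kappa^S).$$

Divide each identity by the same identity with $C$ equal to the whole space. $\square$

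**Remark 2.** Take $R=1$ in this proof and apply a union bound. With probability at least $1-N\kappa^S$, the true class has likelihood ratio above one and every other class has ratio below one. The true class is then the unique maximum likelihood class.

## B Reusing coordinates

Let $c$ be the least positive value taken by $p$ or $q$, and suppose

$$S\ge\frac{8|\mathcal A||\mathcal B|}{c\,\delta}\,n^2 .$$

Let each band choose its $n$ coordinates independently and uniformly, with replacement. We show that the true class is still recalled with probability at least $1-\delta$, within the bounds (3).

*The true class.* Let $\hat p$ be the empirical distribution of the $S$ letter pairs. For each $\omega$ with $p(\omega)>0$, Chebyshev's inequality gives

$$\Pr\Big[\hat p(\omega)<\Big(1-\frac1{2n}\Big)p(\omega)\Big]\le\frac{4n^2}{S\,p(\omega)} .$$

With probability at least $1-\delta/2$, none of these events occurs. Condition on such a pair $(x,y)$. The bands are now independent, and each reads $n$ independent samples from $\hat p$. Since $(1-\frac1{2n})^n\ge\frac12$, each band collides with probability at least $\alpha/2$. So $b=\lceil2\log(2/\delta)/\alpha\rceil$ bands all miss with probability at most $\delta/2$.

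*Any other class.* Reveal the indices and letter pairs of one band in order. Given the past, the next index is a repeat with probability at most $n/S\le c/n$. If it is not a repeat, its letter pair has law $q$. Each $\omega$ therefore has conditional probability at most $q(\omega)+c/n\le(1+1/n)q(\omega)$. Hence the band collides with probability at most $(1+1/n)^n\beta\le e\beta$.

Both changes affect only the constants in (3). $\square$
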